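# Semiparametric efficiency of higher-order statistics in noisy blind deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a multichannel FIR channel can be identified in temporally white Gaussian noise when the source distributions are unknown. The sources are i.i.d. and non-Gaussian, and have an exponential moment; they may be discrete or singular. The columns of the channel must have linearly independent spectra, and the usual ambiguities must be fixed. No condition is placed on the channel zeros, and the sources may outnumber the sensors. We prove that one cumulant-matching estimator of slowly growing order is locally asymptotically minimax among all estimators, with the exact constant, over weak neighborhoods of the source distributions. For bounded sources, its asymptotic covariance also equals the classical semiparametric bound, except possibly at countably many noise levels.

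*Keywords:* Blind deconvolution; Noisy independent component analysis; Semiparametric model; Higher-order statistics; Efficiency; Minimax risk

## 1. Introduction

Blind deconvolution identifies a channel from its outputs alone, using the independence of the sources. The channel has finitely many parameters while the source distributions are unknown functions, so the problem is semiparametric [5].

Efficiency is well understood when there is no sensor noise. Amari and Cardoso [1] derived the efficient score for instantaneous mixtures, using the theory of estimating functions [2]. Zhang, Amari and Cichocki [22] extended the analysis to convolutive mixtures. Under regularity conditions, efficient estimators were constructed by Gassiat [11] for noncausal autoregressions and by Chen and Bickel [8] for instantaneous mixtures. All these results use a demixing filter whose outputs are exactly independent. With sensor noise such a filter generally does not exist. Noise motivates the use of higher-order statistics in [22] and appears in its simulations, but is absent from its theory.

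For noisy mixtures, the available methods include estimating functions [15], low-order cumulants [6], finite-alphabet contrasts [12], and likelihood with a parametric source model [16]. Friedlander and Porat [9] showed how to make the best use of a prescribed set of moments. Semiparametric efficiency is known for the errors-in-variables model [4], which has one source and no memory. We know of no general efficiency theorem for noisy channels with memory or with several sources.

The purpose of this paper is to prove such a theorem. Let $G_M$ be the information about the channel contained in sample cumulants of order and time span at most $M$, when the source cumulants are unknown. Let $G_\infty=\lim G_M$. For FIR channels satisfying conditions (A1)–(A3) below, and non-Gaussian sources with an exponential moment, we prove three results.

- One estimator, which does not depend on the source distributions, has asymptotic covariance $G_\infty^{-1}/t$ from $t$ samples (Theorem 1).
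- No estimator has a smaller asymptotic worst-case quadratic risk on any neighborhood of the channel and the source distributions (Theorem 2).
- For bounded sources, $G_\infty$ equals the information of the efficient score at all but at most countably many noise levels (Theorem 3).

For independent observations from a parametric model, it is familiar that many moments approach the Cramér–Rao bound [10]. The difficulty here comes from the unknown sources. Cumulant matching treats their cumulants as free parameters, and an infinite sequence of cumulant perturbations need not come from any perturbation of a distribution. The method might therefore lose accuracy by guarding against alternatives that do not exist. A related approximation problem of Newman and Shapiro [17] has a negative answer in general [3].

We show that every cumulant perturbation of finite information extends analytically to a perturbation of the characteristic functions. Arbitrarily slight smoothing then turns it into a perturbation of actual distributions. Proving a lower bound at nearby distributions follows an idea of Chamberlain [7]. Reaching efficiency through slowly growing finite-dimensional reductions is also done in [13].

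Sections 2 and 3 describe the model and its cumulants. Section 4 constructs the estimator, Section 5 studies the least favorable perturbations, and Sections 6 and 7 prove efficiency.

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $s(k),\ x(k),\ v(k)$ | source, sensor and noise vectors |
| $h_j(z)$ | $j$th column of the mixing filter $H(z)$ |
| $\theta$ | parameter of the channel and the noise |
| $\mu_j,\ \kappa_{jr}$ | distribution and $r$th cumulant of source $j$ |
| $V(F)$ | long-run variance of a statistic $F$ |
| $G_M,\ G_\infty$ | cumulant information matrices |
| $G^*$ | information matrix of the efficient score |
| $\gamma_\tau$ | centered Gaussian density of variance $\tau$ |

## 2. Problem formulation

We observe $x(1),\dots,x(t)\in\mathbb R^m$, where

$$x(k)=\sum_{p=0}^{N}H_p\,s(k-p)+v(k),\qquad s(k)\in\mathbb R^n. \tag{1}$$

The variables $s_j(k)$ and $v(k)$, $k\in\mathbb Z$, are mutually independent. Source $j$ has a zero-mean distribution $\mu_j$, and $v(k)\sim N(0,\Sigma)$.

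The filter $H(z)=\sum_pH_pz^{-p}$ and the matrix $\Sigma$ are known affine functions of a parameter $\theta$ in a compact set $\Theta\subset\mathbb R^d$. For example, $\theta$ may list the free filter coefficients and the noise variance. The degree $N$ need only be an upper bound, and $N=0$ gives noisy independent component analysis.

### 2.1. Recoverability and indeterminacy

Write $h_j(z)=\sum_ph_{jp}z^{-p}$ for the columns of $H(z)$, and $\Gamma_j(z)=h_j(z)h_j(z^{-1})^{\mathrm T}$ for their spectra. Two columns are *equivalent* if they differ only by a nonzero factor and a time shift. We assume the following throughout $\Theta$.

**(A1)** $\Sigma$ is positive definite.

**(A2)** The matrix functions $\Gamma_1,\dots,\Gamma_n$ are linearly independent over $\mathbb R$.

**(A3)** If the columns at $\theta'$ are, in some order, equivalent to those at $\theta$, and $\Sigma_{\theta'}-\Sigma_\theta$ is a linear combination of the $\Gamma_j$, then $\theta'=\theta$.

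Condition (A2) holds if $H(z)$ has full column rank for some $z$. It also holds for many channels with $n>m$. It implies that the columns are nonzero and pairwise inequivalent. Condition (A3) fixes the order, scale and delay of the sources, and prevents a Gaussian component from being moved between sources and noise. Zeros on or outside the unit circle are allowed.

### 2.2. Semiparametric model

Let $\mathcal R_K$ be the set of zero-mean $\mu=(\mu_1,\dots,\mu_n)$ such that

$$\int e^{\sqrt{|s|}}\,\mu_j(\mathrm ds)\le K,\qquad j=1,\dots,n. \tag{2}$$

In the weak topology, $\mathcal R_K$ is compact and every moment is continuous on it. The estimator will not use $K$.

A point $(\theta,\mu)\in\Theta\times\mathcal R_K$ is *regular* if $\theta$ is interior to $\Theta$ and no $\mu_j$ is Gaussian or a point mass. By Marcinkiewicz's theorem [14], every source then has infinitely many nonzero cumulants. We say that $\mu$ has an *exponential moment* if $Ee^{c|s_j|}<\infty$ for some $c>0$ and all $j$.

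Fix a positive semidefinite matrix $B$. The risk of an estimator on $U\subset\Theta\times\mathcal R_K$ is

$$r_t(\hat\theta;U)=\sup_{(\theta',\mu')\in U}t\,E_{\theta',\mu'}\big[(\hat\theta-\theta')^{\mathrm T}B(\hat\theta-\theta')\big]. \tag{3}$$

Positive constants $c$ and $C$ may change from line to line.

## 3. Algebraic structure of cumulants

For a finitely supported sequence $u(k)\in\mathbb C^m$, put

$$\langle u,x\rangle=\sum_ku(k)^{\mathrm T}x(k),\quad \ell_{jk}(u)=\sum_pu(k+p)^{\mathrm T}h_{jp},\quad Q(u)=\sum_ku(k)^{\mathrm T}\Sigma u(k).$$

Let $\phi_j(w)=Ee^{ws_j}$ and $\psi_j(w)=\log\phi_j(w)=\sum_{r\ge2}\kappa_{jr}w^r/r!$. Then

$$\Phi(u):=Ee^{\langle u,x\rangle}=e^{Q(u)/2}\prod_{j,k}\phi_j(\ell_{jk}(u)). \tag{4}$$

This holds for formal power series, and for characteristic functions when $u$ is imaginary. Thus the $r$th cumulant of $\langle u,x\rangle$ is $\sum_{j,k}\kappa_{jr}\ell_{jk}(u)^r$, plus $Q(u)$ if $r=2$.

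The first lemma uses the elimination device from proofs of the Darmois–Skitovich theorem [14].

**Lemma 1.** *Take $n'$ nonzero, pairwise inequivalent columns of degree at most $N$, with forms $\ell_{jk}$. Restrict $u$ to the window $W=[-N,2N]$, and put $q=n'(4N+1)-1$. For each $j$ there is a differential operator $D_j$, of order $q$ and with constant coefficients, such that*

$$D_j\sum_{i,k}f_i(\ell_{ik}(u))=f_j^{(q)}(\ell_{j0}(u)) \tag{5}$$

*for all power series $f_i$ without constant term.*

*Moreover, let $\ell'_{jk}$ be the forms of any $n'$ columns of degree at most $N$. If $r>2q$ and $\sum_{j,k}\ell'_{jk}\ell_{jk}^{\,r-1}=0$, then all these columns are zero.*

**Proof.** Only forms with $|k|\le2N$ can be nonzero on $W$. Those with $|k|\le N$ are supported inside $W$, and the others have supports disjoint from that of $\ell_{j0}$. Hence no other form is a nonzero multiple of $\ell_{j0}$ on $W$.

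For each $(i,k)\ne(j,0)$ with $|k|\le2N$, choose a real vector $e$ with $\ell_{ik}(e)=0$ and $\ell_{j0}(e)=1$. The product $D_j$ of the derivatives along these vectors satisfies (5).

For the second assertion, $D_j^2$ annihilates every term except $\ell'_{j0}\ell_{j0}^{\,r-1}$. It maps this term to $\ell_{j0}^{\,r-1-2q}(c_1\ell'_{j0}+c_2\ell_{j0})$, where $c_1\ne0$. So $\ell'_{j0}=c_3\ell_{j0}$ for some $c_3$. Now $D_j^2(c_3\ell_{j0}^{\,r})=0$ gives $c_3=0$. □

**Lemma 2.** *For every $r\ge2$, the $n$ forms $\sum_k\ell_{jk}(u)^r$ of the channel are linearly independent.*

**Proof.** The case $r=2$ is (A2). A relation of order $r>2$ gives, by polarization,

$$\sum_jc_j\sum_k\ell_{jk}(u_1)\cdots\ell_{jk}(u_r)=0.$$

Keep only the indices with $c_j\ne0$. As long as $u_1$ has finite support, $u_r$ may be any sequence. Choose it polynomial in $k$, with some $\ell_{j0}(u_r)\ne0$. Each $\ell_{jk}(u_r)$ is then a polynomial in $k$. Take successive differences of $u_r$ until these polynomials are all constant but not all zero. This yields a nontrivial relation of order $r-1$, and induction finishes the proof. □

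## 4. Cumulant information and batch estimator

### 4.1. Cumulant information

For a function $F$ of finitely many observations, let $F_k$ be its shift by $k$. Its long-run variance is the finite sum $V(F)=\sum_k\operatorname{Cov}(F,F_k)$.

Fix $M\ge N+2$. List the monomials of degree at most $M$ in $x(1),\dots,x(M)$ that contain an entry of $x(1)$. No two are shifts of one another. Let $\mathbf c$ be the vector of the corresponding joint cumulants. It is related to the vector of moments by a polynomial map with a polynomial inverse. By (4),

$$\mathbf c=b(\theta)+A(\theta)\kappa,\qquad \kappa=(\kappa_{jr})_{j\le n,\ 2\le r\le M}, \tag{6}$$

where $b$ comes from the noise. Cumulants involving times more than $N$ apart vanish identically, so Lemma 2 shows that $A(\theta)$ has full column rank.

Let $\hat{\mathbf c}$ be computed from the sample moments, and let $\Omega$ be the limiting covariance of $\sqrt t(\hat{\mathbf c}-\mathbf c)$.

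The matrix $\Omega$ is positive definite. To see this, let $F$ be a nonzero combination of listed monomials, of degree $r$. Project $\sum_{k=1}^tF_k$ on the Hermite polynomials of degree $r$ in the noise. By (A1), the squared norm of this projection is at least a constant times the sum of the squared coefficients of degree $r$. The shifted monomials are distinct, so this sum is proportional to $t$. Hence $V(F)>0$.

A *formal direction* is a pair $\delta=(a,\dot\kappa)$, where $a\in\mathbb R^d$ and $(\dot\kappa_{jr})_{r\ge2}$ is an arbitrary real array. If $F$ is a polynomial in the observations, then $EF$ is a polynomial in $\theta$ and the source cumulants. Denote its derivative along $\delta$ by $\dot E_\delta F$. Other derivatives along $\delta$ are also written with a dot. Define

$$\|\delta\|_M^2=\dot{\mathbf c}^{\mathrm T}\Omega^{-1}\dot{\mathbf c}=\sup_F\frac{(\dot E_\delta F)^2}{V(F)},\qquad a^{\mathrm T}G_Ma=\min_{\dot\kappa}\|(a,\dot\kappa)\|_M^2, \tag{7}$$

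where $F$ ranges over nonzero combinations of listed monomials. The two expressions for $\|\delta\|_M^2$ agree because the Jacobian from moments to cumulants cancels.

The matrix $G_M$ is continuous in $(\theta,\mu)$. Both quantities in (7) increase with $M$, and we put

$$\|\delta\|=\lim_{M\to\infty}\|\delta\|_M,\qquad G_\infty=\lim_{M\to\infty}G_M. \tag{8}$$

Adding a constant to $F$, or shifting one of its monomials, changes neither $V(F)$ nor $\dot E_\delta F$. Thus, if $\|\delta\|<\infty$, then $|\dot E_\delta F|\le\|\delta\|V(F)^{1/2}$ for every polynomial $F$.

### 4.2. Score functions

Call a square-integrable function $S_L$ of $x(1),\dots,x(L)$ a *score* of $\delta$ if $\dot E_\delta F=E[FS_L]$ for all polynomials $F$ in these observations.

**Lemma 3.** *If $\|\delta\|<\infty$, there are scores with*

$$ES_L^2\le(L+N)\|\delta\|^2\qquad\text{for all }L. \tag{9}$$

*Conversely, any sequence of scores satisfies $\liminf ES_L^2/L\ge\|\delta\|^2$. If $\mu$ has an exponential moment, the scores are unique.*

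**Proof.** Let $Y_k$ be centered functions of $x(k+1),\dots,x(k+L)$. Those with $k$ in one residue class modulo $L+N$ are independent. The Cauchy–Schwarz inequality over the classes gives

$$E\Big(\sum_kY_k\Big)^2\le(L+N)\sum_kEY_k^2. \tag{10}$$

In particular, $V(F)\le(L+N)EF^2$ for polynomials in $L$ consecutive observations. The Riesz representation theorem now gives (9).

For the converse, sum all shifts of a polynomial $F$ that fit in $[1,L]$. This gives

$$(L-O(1))\,|\dot E_\delta F|\le(ES_L^2)^{1/2}\,(LV(F)+O(1))^{1/2}.$$

Let $L\to\infty$ and take the supremum over $F$. Uniqueness holds because polynomials are dense in $L^2$ of a distribution with an exponential moment. □

The direction $(a,0)$ has the score $E[\sum_{k=1}^L\zeta_k\mid x(1),\dots,x(L)]$, where

$$\zeta_k=v(k)^{\mathrm T}\Sigma^{-1}(\dot Hs)(k)+\tfrac12v(k)^{\mathrm T}\Sigma^{-1}\dot\Sigma\Sigma^{-1}v(k)-\tfrac12\operatorname{tr}(\Sigma^{-1}\dot\Sigma) \tag{11}$$

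is the score when the sources are observed. The $\zeta_k$ are centered and uncorrelated. Lemma 3 therefore shows that $G_\infty$ is finite.

### 4.3. Batch estimator

The entries of $\Omega$ are polynomials in finitely many moments. Let $\hat\Omega$ be their sample version, replaced by the identity if it is not positive definite. Define $\hat\theta_{M,t}$ as a measurable minimizer over $\Theta$ of

$$\min_\kappa\ \big(\hat{\mathbf c}-b(\theta)-A(\theta)\kappa\big)^{\mathrm T}\hat\Omega^{-1}\big(\hat{\mathbf c}-b(\theta)-A(\theta)\kappa\big). \tag{12}$$

The inner minimization is linear least squares. No source density is estimated.

**Lemma 4.** *Every regular point has a neighborhood $U$ in $\Theta\times\mathcal R_K$ and an order $M_0$ with the following property. For every $M\ge M_0$, the matrix $G_M$ is positive definite on $U$, and $\sqrt t(\hat\theta_{M,t}-\theta)$ converges to $N(0,G_M^{-1})$ in distribution and in second moments, uniformly on $U$.*

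**Proof.** For each source choose a nonzero cumulant of order greater than $4n(4N+1)$. Let $M_0$ be the largest chosen order. Take a compact neighborhood $U$ on which these cumulants stay nonzero and $\theta$ stays interior.

Suppose that $b(\theta')+A(\theta')\kappa'=\mathbf c$. Group the $2n$ columns at $\theta$ and $\theta'$ into equivalence classes, and apply Lemma 1 at the order chosen for source $j$. It follows that $h_j$ is equivalent to a column at $\theta'$. As the $h_j$ are pairwise inequivalent, this matches the columns bijectively. The equation of order two then puts $\Sigma_{\theta'}-\Sigma_\theta$ in the span of the $\Gamma_j$. By (A3), $\theta'=\theta$.

Next suppose that $\dot{\mathbf c}=0$ along $(a,\dot\kappa)$. For $3\le r\le M$ this reads

$$\sum_{j,k}\big(r\kappa_{jr}\dot\ell_{jk}+\dot\kappa_{jr}\ell_{jk}\big)\ell_{jk}^{\,r-1}=0.$$

By Lemma 1, every $\dot h_j$ is a multiple of $h_j$. The equation of order two puts $\dot\Sigma$ in the span of the $\Gamma_j$. The parameterization is affine, so (A3), applied to $\theta+\epsilon a$ for small $\epsilon$, gives $a=0$. Thus $G_M$ is positive definite.

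These two facts and compactness give, uniformly on $U$ and for all $\theta'\in\Theta$,

$$\operatorname{dist}\big(\mathbf c,\ b(\theta')+\operatorname{range}A(\theta')\big)\ge c\,|\theta'-\theta|.$$

Consider the event that all the sample moments used are within a small constant of their means. On it, $|\hat\theta_{M,t}-\theta|\le C|\hat{\mathbf c}-\mathbf c|$. Linearizing the first-order conditions of (12) gives the generalized least-squares solution, whose $\theta$-component has limiting covariance $G_M^{-1}$.

The sample moments are averages of finitely dependent variables with uniformly bounded moments of every order. They obey a uniform central limit theorem, and their errors have fourth moments $O(t^{-2})$. The event above thus fails with probability $O(t^{-2})$. Since $\Theta$ is bounded, $E|\hat\theta_{M,t}-\theta|^4=O(t^{-2})$, and second moments converge too. □

**Theorem 1.** *Under (A1)–(A3), there is a deterministic sequence $M_t\to\infty$, depending only on the parameterization and on $\Theta$, such that $\hat\theta_t=\hat\theta_{M_t,t}$ satisfies*

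$$\sqrt t\,(\hat\theta_t-\theta)\Longrightarrow N(0,G_\infty^{-1}),\qquad \inf_U\limsup_{t\to\infty}r_t(\hat\theta_t;U)\le\operatorname{tr}(BG_\infty^{-1}) \tag{13}$$

*at every regular point. This holds for every $K$ and $B$, with $U$ ranging over neighborhoods of the point in $\Theta\times\mathcal R_K$.*

**Proof.** For every integer $K$, cover the regular points by the relative interiors of countably many neighborhoods from Lemma 4. Enumerate all these neighborhoods as $U_1,U_2,\dots$.

Choose $t_M\uparrow\infty$ such that, for $t\ge t_M$, the errors in Lemma 4 are at most $1/M$ on every $U_i$ with $i\le M$ and $M_0(U_i)\le M$. Here distributions are compared in the bounded Lipschitz metric. Put $M_t=\max\{M:t_M\le t\}$. The first assertion follows because $G_{M_t}\uparrow G_\infty$.

If $U\subset U_i$ and $M\ge M_0(U_i)$, monotonicity gives

$$\limsup_tr_t(\hat\theta_t;U)\le\sup_U\operatorname{tr}(BG_M^{-1}).$$

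Shrink $U$, using the continuity of $G_M$, and then let $M\to\infty$. □

## 5. Least favorable directions

We first interchange the minimum over the source cumulants with the limit in $M$.

**Lemma 5.** *There are formal directions $\delta_a=(a,\dot\kappa(a))$, linear in $a$, with $\|\delta_a\|^2=a^{\mathrm T}G_\infty a$.*

**Proof.** The minimizer $\dot\kappa^{(M)}(a)$ in (7) is linear in $a$. For $M\ge M'$,

$$\|(a,\dot\kappa^{(M)}(a))\|_{M'}^2\le a^{\mathrm T}G_\infty a.$$

As $A(\theta)$ has full column rank, this bounds its coordinates of order at most $M'$. A subsequence converges in every coordinate, for all $a$ in a basis. The limit satisfies the same inequality for every $M'$, so $\|\delta_a\|^2\le a^{\mathrm T}G_\infty a$. The reverse inequality follows from (7). □

So far $\delta_a$ is only an array of numbers. The next lemma recovers from it a perturbation of each characteristic function. Define the formal series

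$$\dot\psi_j(w)=\sum_{r\ge2}\dot\kappa_{jr}w^r/r!,\qquad \dot\phi_j=\phi_j\dot\psi_j.$$

Let $\dot\Phi$ be the derivative of (4) given by the product rule. We also need the matched filter of source $j$,

$$u_j(p)=\tau_j\Sigma^{-1}h_{jp},\qquad \tau_j=\Big(\sum_ph_{jp}^{\mathrm T}\Sigma^{-1}h_{jp}\Big)^{-1}, \tag{14}$$

which satisfies $\ell_{j0}(u_j)=1$ and $Q(u_j)=\tau_j$.

**Lemma 6.** *Suppose that $\mu$ has an exponential moment and $\|\delta\|<\infty$. Then every $\dot\phi_j$ converges near zero and extends holomorphically to a strip around the imaginary axis. For all $L$ and all real $u$ supported in $[1,L]$,*

$$E\big[S_Le^{\mathrm i\langle u,x\rangle}\big]=\dot\Phi(\mathrm iu). \tag{15}$$

*If the sources are bounded, then $\dot\phi_j$ is entire and*

$$|\dot\phi_j(w)|\le C_\tau\,e^{\tau|w|^2/2}\qquad\text{for every }\tau>\tau_j. \tag{16}$$

**Proof.** *Step 1: isolating one source.* Let $S$ be the score on the window $W$ of Lemma 1, and restrict $u$ to $W$. The functions

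$$\Xi(u)=E[Se^{\langle u,x\rangle}],\qquad P(u)=\prod_{j,k}\phi_j(\ell_{jk}(u))$$

are holomorphic in a tube $|\operatorname{Re}u|<\eta$. By the definition of a score, the Taylor series of $\Xi$ is $\dot\Phi$. Dividing by $\Phi$ gives the formal identity

$$\sum_{j,k}\dot\psi_j(\ell_{jk}(u))=\frac{\Psi(u)}{P(u)},\qquad \Psi=e^{-Q/2}\,\Xi-P\Big(\sum_{j,k}\dot\ell_{jk}\frac{\phi_j'(\ell_{jk})}{\phi_j(\ell_{jk})}+\frac{\dot Q}{2}\Big). \tag{17}$$

The denominators in $\Psi$ cancel against $P$, so $\Psi$ is holomorphic in the tube. Apply $D_j$ and put $u=wu_j$. We obtain

$$\dot\psi_j^{(q)}(w)=\big[D_j(\Psi/P)\big](wu_j). \tag{18}$$

Since $P(0)=1$, the series $\dot\psi_j$ converges near zero. Its $q$th derivative extends meromorphically to a strip, which we take to be the same for all $j$.

*Step 2: removing singularities.* Let $Z$ be the set of all poles of the $\dot\psi_j^{(q)}$ and all zeros of the $\phi_j$ in this strip. It is discrete and does not contain zero. Each $\dot\psi_j$ continues along every path in the strip that avoids $Z$. Any two of its branches differ by a polynomial.

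Shrink the tube so that all the forms $\ell_{ik}$ map it into the strip. Fix $j$, and take $w_0\in Z$ in the image of the tube under $\ell_{j0}$. By the proof of Lemma 1, every other form is either zero or nonconstant on the hyperplane $\ell_{j0}=w_0$. This hyperplane therefore contains a point $u_*$ of the tube at which no other form takes a value in $Z$.

The complex hyperplanes on which some form takes a value in $Z$ are a locally finite family, so their complement in the tube is connected. Continue (17) through this complement from zero to a point near $u_*$. On a small ball about $u_*$, all terms with $(i,k)\ne(j,0)$ are holomorphic, and their factors in $P$ do not vanish. Multiplying (17) by $\phi_j(\ell_{j0})$ shows that a branch of $\phi_j\dot\psi_j$ extends holomorphically across $w_0$. Then every branch does.

By the monodromy theorem, $\dot\phi_j$ is holomorphic on the image of the tube, which is a strip. For any $L$, the functions $E[S_Le^{\langle u,x\rangle}]$ and $\dot\Phi(u)$ are now holomorphic in a thin tube and have the same Taylor series. This proves (15).

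*Step 3: growth.* For bounded sources the tube can be the whole space, so $\dot\phi_j$ is entire. The Cauchy–Schwarz inequality and the Gaussian moment generating function give

$$|\Psi(u)|\le C\exp\big(\tfrac12Q(\operatorname{Re}u)+\tfrac12Q(\operatorname{Im}u)+C|u|\big),\qquad |P(u)|\le e^{C|u|}.$$

By Cauchy's estimates, the derivatives of order at most $q$ obey bounds of the same form. Hence (18) yields

$$|\dot\psi_j^{(q)}(w)|\le C\exp\big(\tfrac12\tau_j|w|^2+C|w|\big)\,|P(wu_j)|^{-q-1}. \tag{19}$$

The entire function $P(wu_j)$ has order at most one and equals one at zero. Its zeros $w_l$ satisfy $\sum_l|w_l|^{-2}<\infty$. By the classical minimum-modulus estimate [19, §8.7],

$$|P(wu_j)|\ge\exp(-|w|^{3/2})$$

for all large $w$ outside the discs $|w-w_l|<|w_l|^{-2}$.

The radii are summable. So some ray eventually avoids the discs, and for every large $R$ some circle about zero with radius in $[R,R+1]$ avoids them. Integrate $q$ times along the ray and then along the circle. By (19), on that circle

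$$|\dot\phi_j|=|\phi_j\dot\psi_j|\le C\exp\big(\tfrac12\tau_jR^2+CR^{3/2}\big).$$

The maximum principle gives (16). □

## 6. Minimax efficiency of the batch estimator

The lower bound needs a continuity property of the Fisher information that is uniform in the sample size.

**Lemma 7.** *Let $\theta$ be interior to $\Theta$, and let the $\nu_j$ have moments of all orders. Let $\dot\nu_{j,a}$ be signed measures of total mass zero, linear in $a$, with $|\dot\nu_{j,a}|\le C|a|\nu_j$. Denote by $J_t(a)$ the Fisher information matrix of $x(1),\dots,x(t)$ in the family $a\mapsto(\theta+a,\nu+\dot\nu_a)$. Then*

$$\lim_{a\to0}\ \sup_{t\ge1}\ t^{-1}\|J_t(a)-J_t(0)\|=0.$$

Appendix A contains the proof.

**Theorem 2.** *Assume (A1)–(A3). Let $(\theta,\mu)$ be regular, let $\mu$ have an exponential moment, and let the inequalities (2) be strict. For every neighborhood $U$ of this point in $\Theta\times\mathcal R_K$,*

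$$\liminf_{t\to\infty}\ \inf_{\tilde\theta}\ r_t(\tilde\theta;U)\ge\operatorname{tr}(BG_\infty^{-1}), \tag{20}$$

*where the infimum is over all estimators. The local asymptotic minimax risk is therefore exactly $\operatorname{tr}(BG_\infty^{-1})$, and the estimator of Theorem 1 attains it.*

**Proof.** We construct a $d$-dimensional family inside $U$ whose Fisher information per sample exceeds $G_\infty$ by arbitrarily little.

*Step 1: smoothing kernels.* We use three facts about the Gevrey class of order $3/2$ [18]. It contains nonzero even functions of compact support. It is closed under multiplication by analytic functions. The Fourier transforms of its compactly supported members are $O(e^{-c|s|^{2/3}})$.

Square and normalize the Fourier transform of a real even member with compact support. This gives an even probability density whose characteristic function is compactly supported and belongs to the class. Let $\rho_1$ be this density, rescaled to width $\epsilon$. Let $\rho_2$ be the density proportional to $\exp(-|s/\epsilon|^{3/5})$. Subadditivity of $|s|^{3/5}$ gives

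$$e^{-|y/\epsilon|^{3/5}}\rho_2(s)\le\rho_2(s-y)\le e^{|y/\epsilon|^{3/5}}\rho_2(s). \tag{21}$$

Put $\rho=\rho_1*\rho_2$ and $\nu_j=\mu_j*\rho$. In this proof, a hat on a density denotes its characteristic function.

*Step 2: an actual family of distributions.* Apply Lemma 6 to the directions $\delta_a$ of Lemma 5. Let $\beta_{j,a}$ be the function with Fourier transform $\dot\phi_{j,a}(\mathrm i\omega)\hat\rho_1(\omega)$. It is real and linear in $a$. By Step 1,

$$|\beta_{j,a}(s)|\le C_\epsilon|a|\,e^{-c_\epsilon|s|^{2/3}}.$$

Set $\dot\nu_{j,a}=\beta_{j,a}*\rho_2$. Its mass and mean vanish because $\dot\phi_{j,a}(w)=O(w^2)$. Since $3/5<2/3$, inequality (21) gives $|\dot\nu_{j,a}|\le C_\epsilon|a|\rho_2$ and $\nu_j\ge c_\epsilon\rho_2$.

For small $a$, the measure $\nu_j+\dot\nu_{j,a}$ is therefore a zero-mean probability distribution. Its characteristic function is

$$\big(\phi_j+\dot\phi_{j,a}\big)(\mathrm i\omega)\,\hat\rho(\omega). \tag{22}$$

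The weight in (2) is submultiplicative, and its integral against $\rho$ tends to one as $\epsilon\to0$. Hence, for small $\epsilon$ and then small $a$, the family $(\theta+a,\nu+\dot\nu_a)$ lies in $U$. It satisfies the hypotheses of Lemma 7.

*Step 3: its information.* At $a=0$ its observations can be written as $x'=x+H\xi$. Here $x$ follows $(\theta,\mu)$, and the $\xi_j(k)$ are independent with density $\rho$. By (22), the derivative of their joint characteristic function along $a$ is

$$\dot\Phi(\mathrm iu)\prod_{j,k}\hat\rho(\ell_{jk}(u))+E\big[\mathrm i\langle u,\dot H\xi\rangle\,e^{\mathrm i\langle u,x'\rangle}\big].$$

Apply (15) to the first term and Gaussian integration by parts to the second. The sum equals $E[(S_t+Y)e^{\mathrm i\langle u,x'\rangle}]$, where $S_t$ is the score of $\delta_a$ and

$$Y=\sum_{k=1}^tv(k)^{\mathrm T}\Sigma^{-1}(\dot H\xi)(k),\qquad EY^2\le C\epsilon^2|a|^2t.$$

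This constant does not depend on $\epsilon$. By uniqueness of Fourier transforms, the likelihood score of the family is $E[S_t+Y\mid x'(1),\dots,x'(t)]$. From (9) and Lemma 5,

$$\big(a^{\mathrm T}J_t(0)a\big)^{1/2}\le\big((t+N)\,a^{\mathrm T}G_\infty a\big)^{1/2}+C\epsilon|a|\sqrt t. \tag{23}$$

*Step 4: the risk bound.* Fix $\eta>0$. By (23) and Lemma 7, we can choose $\epsilon$, and then a ball about $a=0$, such that $J_t(a)\preceq t(G_\infty+\eta I)$ on this ball for all large $t$.

Take a smooth prior $\pi$, compactly supported in the ball, with finite Fisher information matrix $J_\pi$. The van Trees inequality [21] states that the Bayes mean square error matrix of any estimator is at least $(\int J_t\,\mathrm d\pi+J_\pi)^{-1}$. It applies because the likelihood is positive and smooth in $a$, with centered, square-integrable scores. The left side of (20) is thus at least $\operatorname{tr}(B(G_\infty+\eta I)^{-1})$. Let $\eta\to0$. □

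## 7. Efficient score for bounded sources

Theorem 2 uses least favorable families near $\mu$. We now compare $G_\infty$ with the classical bound, which is defined at $\mu$ itself. In this section the sources are bounded.

The nuisance directions are signed measures $\dot\mu_j$ with compact support, zero mass and zero mean. They form the linear span of the derivatives of the contamination paths $(1-\epsilon)\mu_j+\epsilon\pi_j$, where $\pi_j$ is a zero-mean distribution with compact support. Let $S_t(a,\dot\mu)$ be the derivative of the log likelihood along $(a,\dot\mu)$. The information of the efficient score is defined by

$$a^{\mathrm T}G^*a=\inf_{\dot\mu}\ \lim_{t\to\infty}t^{-1}E\,S_t(a,\dot\mu)^2. \tag{24}$$

The semiparametric bound is $(G^*)^{-1}$ [5].

To describe the scores, put

$$y_{jk}=s_j(k)+\sum_pu_j(p)^{\mathrm T}v(k+p).$$

This is the output of the matched filter with all interfering symbols removed. Its density is $g_j=\mu_j*\gamma_{\tau_j}$. Let $\mathcal F_j$ be the orthogonal complement of the affine functions in $L^2(g_j)$. For $f_j\in\mathcal F_j$, define

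$$T_t(a,f)=E\Big[\sum_{k=1}^t\zeta_k+\sum_j\sum_{k=1-N}^tf_j(y_{jk})\ \Big|\ x(1),\dots,x(t)\Big].$$

**Lemma 8.** *For real $u$ supported in $[1,t]$, we have $E[T_t(a,f)e^{\mathrm i\langle u,x\rangle}]=\dot\Phi(\mathrm iu)$, where $\dot\Phi$ is computed from $a$ and*

$$\dot\phi_j(\mathrm i\omega)=e^{\tau_j\omega^2/2}\int e^{\mathrm i\omega y}f_j(y)g_j(y)\,\mathrm dy. \tag{25}$$

*The limit in (24) exists, and*

$$a^{\mathrm T}G_\infty a\le a^{\mathrm T}G^*a\le\limsup_{t\to\infty}t^{-1}E\,T_t(a,f)^2. \tag{26}$$

**Proof.** By (14), $\langle u,v\rangle$ is $\ell_{jk}(u)$ times the noise in $y_{jk}$, plus an independent Gaussian variable of variance $Q(u)-\tau_j\ell_{jk}(u)^2$. So $E[f_j(y_{jk})e^{\mathrm i\langle u,x\rangle}]$ is the product (4) at $\mathrm iu$, with its $(j,k)$ factor replaced by (25). Summing these terms and those from (11) proves the first assertion.

Jensen's inequality and $Es_j=0$ give

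$$g_j\ge c\,\gamma_{\tau_j}. \tag{27}$$

Hence every nuisance direction defines a function $f_j=(\dot\mu_j*\gamma_{\tau_j})/g_j$ in $\mathcal F_j$. Comparing Fourier transforms gives $S_t(a,\dot\mu)=T_t(a,f)$ for this $f$.

For arbitrary $f,\tilde f$, the argument for (10) gives

$$E\big(T_t(a,f)-T_t(a,\tilde f)\big)^2\le Ct\sum_j\|f_j-\tilde f_j\|_{L^2(g_j)}^2. \tag{28}$$

In particular, $ES_t(a,\dot\mu)^2=O(t)$. Now $S_t(a,\dot\mu)$ is the score of the formal direction $\delta$ induced by $(a,\dot\mu)$. By Lemma 3, the limit in (24) exists and equals $\|\delta\|^2$. This is at least $a^{\mathrm T}G_\infty a$.

By (28), the second inequality in (26) follows if the functions coming from nuisance directions are dense in $\mathcal F_j$. Let $f\in\mathcal F_j$ be orthogonal to all of them. Testing against measures on three points shows that $f*\gamma_{\tau_j}$ is affine. By (27), $f\in L^2(\gamma_{\tau_j})$. Uniqueness of the Laplace transform makes $f$ affine, and so $f=0$. □

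**Theorem 3.** *Fix $\theta$ satisfying (A1) and (A2), and fix bounded sources. Let $G_\infty(\lambda)$ and $G^*(\lambda)$ refer to the model with noise covariance $\Sigma_\theta+\lambda I$, for all $\lambda$ that make this matrix positive definite. Then*

$$G_\infty(\lambda')\preceq G^*(\lambda')\preceq G_\infty(\lambda)\qquad\text{whenever }\lambda<\lambda'. \tag{29}$$

*Consequently, $G_\infty(\lambda)=G^*(\lambda)$ for all but at most countably many $\lambda$. At every other level where Theorem 1 applies, its estimator attains the semiparametric bound.*

**Proof.** The first inequality is in Lemma 8. For the second, take $\delta_a$ from Lemma 5 at level $\lambda$. Let $S_t$ be its score, and write $\dot\phi_j(w)=\sum_{r\ge2}\alpha_rw^r$. Primes will refer to level $\lambda'$.

By (14), $\tau_j'>\tau_j$. Choose $\tau$ strictly between them. From (16) and Cauchy's estimate, $|\alpha_r|\le C(e\tau/r)^{r/2}$. Therefore

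$$\sum_r\alpha_r^2\,r!\,(\tau_j')^{-r}<\infty.$$

The derivatives $\gamma_{\tau_j'}^{(r)}$ are orthogonal in $L^2(1/\gamma_{\tau_j'})$, with squared norms $r!\,(\tau_j')^{-r}$. So the series

$$\beta_j=\sum_{r\ge2}(-1)^r\alpha_r\,\gamma_{\tau_j'}^{(r)}$$

converges in that space. Its mass and mean vanish, and its Fourier transform is $\dot\phi_j(\mathrm i\omega)e^{-\tau_j'\omega^2/2}$. By (27), the function $f_j=\beta_j/(\mu_j*\gamma_{\tau_j'})$ belongs to $\mathcal F_j'$. It satisfies (25) at level $\lambda'$.

Obtain $x'$ from $x$ by adding independent white Gaussian noise of covariance $(\lambda'-\lambda)I$. By (15) and Lemma 8, the random variables $T_t'(a,f)$ and $E[S_t\mid x'(1),\dots,x'(t)]$ have the same integral against every $e^{\mathrm i\langle u,x'\rangle}$. They are thus equal, and

$$E\,T_t'(a,f)^2\le ES_t^2\le(t+N)\,a^{\mathrm T}G_\infty(\lambda)a.$$

Now (26) proves (29).

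In particular, $G_\infty(\lambda)$ is nonincreasing, so it has at most countably many discontinuities. At any continuity point $\lambda'$, let $\lambda\uparrow\lambda'$ in (29). □

## 8. Example

Consider $x(k)=s(k)+\theta s(k-1)+v(k)$ at $\theta=0$. Let the noise variance $\sigma^2$ be known, and let the source be non-Gaussian with an exponential moment. Put

$$g=\mu*\gamma_{\sigma^2},\qquad \varphi=-g'/g,\qquad J=E\varphi(x)^2,\qquad \bar s(x)=E[s\mid x].$$

By (11), the score of $(1,0)$ is $\sum_k\varphi(x(k))\,\bar s(x(k-1))$.

A direction $(0,\dot\kappa)$ has zero derivative on the product of a centered polynomial in $x(k)$ and a centered polynomial in $x(k-1)$. If its norm is finite, density of polynomials makes its score orthogonal to the score above. Lemmas 3 and 5 then give

$$G_\infty=J\,E\bar s(x)^2=J\,\big(Es^2-\sigma^2+\sigma^4J\big). \tag{30}$$

The score has the form found in [22], with the smoothed source density in the activation function and a posterior mean in place of the delayed output. If the source has finite Fisher information $J_0$, then (30) tends to the noise-free value $J_0Es^2$ as $\sigma\to0$. Formula (30) also covers binary and uniform sources, for which $J_0$ is infinite.

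## 9. Conclusion

For noisy FIR mixtures satisfying (A1)–(A3), with non-Gaussian sources that have an exponential moment, the local minimax risk is determined by the cumulant information $G_\infty$. One estimator based on higher-order statistics attains it without estimating any source density. For bounded sources, $G_\infty$ is also the classical efficient information outside an at most countable set of noise levels.

We have not shown that this exceptional set is empty, or that $G_\infty=G^*$ for unbounded sources. Theorem 2 depends on neither question. The order $M_t$ comes from a diagonal argument, and we give no explicit rate for it and no bound on the cost of minimizing (12).

## Appendix A. Proof of Lemma 7

Fix a direction of differentiation. All constants below are uniform in $t$ and in small $a$.

If the sources were observed, the score would be $\sum_{k=1}^t\zeta_k$. Here $\zeta_k$ now denotes (11) plus the bounded scores of the source symbols at time $k$, with the $N$ initial source vectors assigned to $\zeta_1$. Each $\zeta_k$ is a centered function of $x(k)$ and $s(k-N),\dots,s(k)$, with bounded fourth moment. The observed score is $S_t=\sum_kE[\zeta_k\mid x_{[1,t]}]$.

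Put $\Lambda=[k-R,k+R]\cap[1,t]$ and $\zeta_{k,R}=E[\zeta_k\mid x_\Lambda]$.

### A.1. Locality of conditional expectations

We claim that

$$\big\|E[\zeta_k\mid x_{[1,t]}]-\zeta_{k,R}\big\|_2\le Ce^{-cR}. \tag{A.1}$$

It suffices to take $R$ large. The proof exchanges parts of two copies, as in disagreement percolation [20].

Let $s_{\rm out}$ be the sources at times outside $[k-R,k+R-N]$, and put $Y=E[\zeta_k\mid x_\Lambda,s_{\rm out}]$. The observations in $[1,t]\setminus\Lambda$ are functions of $s_{\rm out}$ and independent noise. So $Y=E[\zeta_k\mid x_{[1,t]},s_{\rm out}]$, and the square of the left side of (A.1) is at most

$$\|Y-\zeta_{k,R}\|_2^2=\tfrac12E\big[(\zeta_k-\zeta_k')(Y-Y')\big]. \tag{A.2}$$

Primes refer to a second copy $s'$ of the sources, conditionally independent of $s$ given $x_\Lambda$.

Relative to the product distribution of the sources, the conditional density of $s$ is the exponential of a linear form plus a quadratic form, up to normalization. Only the linear form depends on $x_\Lambda$. The quadratic form has bounded coefficients and couples times at most $N$ apart.

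Place at least $cR$ cuts on each side of $[k-N,k]$, between that interval and the times of $s_{\rm out}$, at spacing $2N+1$. The *window* of a cut consists of the $N$ times on each side of it, so the windows are disjoint. Let $w$ be the product, for both copies, of the interaction factors that cross a given cut.

Call the cut *good* if all symbols of both copies in its window are bounded by a constant $K_0$. At a good cut, $\eta\le w\le1/\eta$ for some constant $\eta>0$. Given the copies, declare each good cut *open* independently with probability $\eta/w\ge\eta^2$. All other cuts are closed.

In the joint density of the copies and these labels, $w$ is replaced by $\eta\mathbf 1_{\rm good}$ at an open cut and by $w-\eta\mathbf 1_{\rm good}$ at a closed cut. Suppose that there is an open cut on each side. Exchanging $s$ and $s'$ between the nearest two preserves this density. It reverses the sign of $\zeta_k-\zeta_k'$ and leaves $Y-Y'$ unchanged. This event therefore contributes zero to (A.2).

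Unconditionally, each copy is an i.i.d. sequence. For large $K_0$, each is bounded by $K_0$ on at least three quarters of the windows on each side, except with probability $Ce^{-cR}$. At least half the cuts on each side are then good. Thus the probability that some side has no open cut is at most $Ce^{-cR}$. Hölder's inequality in (A.2) proves (A.1).

### A.2. Continuity of the information

By (A.1), $\|\zeta_{k,R+1}-\zeta_{k,R}\|_2\le Ce^{-cR}$. These differences are centered and depend on at most $2R+3$ consecutive observations. Apply (10) for each radius and sum over the radii. This gives

$$\Big\|S_t-\sum_k\zeta_{k,R}\Big\|_2\le C\sqrt t\,e^{-cR}. \tag{A.3}$$

For fixed $R$, the quantity $E(\sum_k\zeta_{k,R})^2$ is a sum of at most $C_Rt$ covariances. By stationarity they belong to a finite list that does not depend on $t$.

Each of these covariances is continuous in $a$. Indeed, the densities and conditional expectations on a finite window are pointwise continuous by dominated convergence, and the fourth moments are bounded. The functions $t^{-1}E(\sum_k\zeta_{k,R})^2$ are therefore equicontinuous in $a$. Since $ES_t^2\le Ct$, letting $R\to\infty$ in (A.3) gives the same for $t^{-1}ES_t^2$. Polarization proves the lemma. □
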